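# Local Aggregation at All Nodes and Exact Closeness Centrality in Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CONGEST model, the nodes of a set $S$ can aggregate over their $k$-neighborhoods in $O(|S|+k)$ rounds. This is optimal when each of them asks about different data. We study the case in which they all ask about the same data. For every fixed $h$, we show that in an unweighted network without a $K_h$ minor, all nodes can compute exact sums over their $k$-neighborhoods in $\tilde O(k^{2h-1})$ rounds, by a randomized algorithm. The same holds for every commutative and associative operation on $O(\log n)$-bit values. We also prove a lower bound of $\Omega(k^{h-2})$, so the exponent is optimal up to a factor of about two. As applications, the exact closeness centralities, eccentricities and diameter $D$ of such a network can be computed in $\tilde O(D^{2h-1})$ rounds, and they require $\tilde\Omega(D^{h-3})$ rounds.

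## 1 Introduction

A node often needs a summary of its surroundings, such as the number of nodes or the total load within $k$ hops. Dissler, Holzer and Wattenhofer [9] showed that any set $S$ of root nodes can obtain such summaries in $O(|S|+k)$ rounds. They also gave a matching lower bound on a tree [9, Remark 3.3]. In that instance, the nodes store a separate value for every root.

What happens if every node stores a single value, and the roots differ only in their position? For the maximum, $k$ rounds of flooding serve all nodes at once. For the sum, flooding counts a value once for every route along which it arrives. In general networks this cannot be repaired cheaply. Distinguishing diameter 2 from diameter 3 takes $\Omega(n/\log n)$ rounds [13], and hence so does computing the sizes of all 2-neighborhoods.

We show that the dependence on $|S|$ disappears in every network that excludes a fixed minor. All $n$ nodes can then be roots, at a cost polynomial in $k$ and $\log n$.

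### 1.1 Our Contribution

In *shared multi-aggregation*, every node holds one $O(\log n)$-bit value. Every node must learn the aggregate of its $\rho$-neighborhood, for each $\rho\le k$, under a given commutative and associative operation.

All networks are unweighted and undirected. Constants may depend on the fixed parameters $h$, $t$ and $g$ below. The notation $\tilde O$ hides a power of $\log n$ whose exponent may also depend on them.

**Theorem 1.1.** Fix $h\ge3$. In $K_h$-minor-free networks, a randomized algorithm solves shared multi-aggregation w.h.p. in $O(k^{2h-1}\log^{3h+2}n)$ rounds.

**Theorem 1.2.** Fix $h\ge3$. For infinitely many $k$, there is a network of treewidth at most $h-2$, and hence without a $K_h$ minor, on which computing all $k$-neighborhood sums takes $\Omega(k^{h-2})$ rounds. The network has $O(k^{h-1})$ nodes.

**Theorem 1.3.** Shared multi-aggregation can be solved w.h.p. in $\tilde O(k^{t+1})$ rounds in networks of fixed treewidth $t\ge1$, and in $\tilde O(k^{14})$ rounds in networks of any fixed Euler genus $g$.

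**Theorem 1.4.** Fix $h\ge4$. In $K_h$-minor-free networks, all nodes can compute their exact closeness centrality w.h.p. in $\tilde O(D^{2h-1})$ rounds. The problem requires $\Omega(D^{h-3}/\log D)$ rounds on a family of such networks with $n=O(D^{h-1})$.

**Theorem 1.5.** Both bounds of Theorem 1.4 also hold for computing all eccentricities exactly, and for computing the exact diameter.

The lower bounds hold for randomized algorithms whose outputs are all correct with probability at least $2/3$. The best exponent is thus $\Theta(h)$ for each problem. We do not determine its exact value. For treewidth $t$, the best exponent of shared multi-aggregation lies between $t$ and $t+1$.

The main new tool is a distributed separator algorithm. In a minor-free network of radius $R$, it takes $\tilde O(R^2)$ rounds to find $O(R)$ nodes whose removal leaves at most two thirds of the nodes in any $R$-neighborhood. It needs neither an embedding nor the graph minor structure theorem.

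Theorem 1.2 is proved in Section 3.1, Theorem 1.1 in Sections 3.2 and 3.3, and Theorem 1.3 in Section 3.4. Section 4 proves Theorems 1.4 and 1.5.

### 1.2 Related Work

**Local aggregation.** With $S=V$, the framework of [9] takes $O(n+k)$ rounds. Cohen's sketches [8] estimate all neighborhood sizes by flooding minima, but they do not give exact values. We know of no earlier $\mathrm{poly}(k,\log n)$ bound for exact neighborhood sums, even in planar networks.

**Centrality and diameter.** In [9], closeness centrality is approximated by sampling. Exact values follow from all-pairs shortest paths in $O(n)$ rounds [13]. Sparsity alone does not give a substantially faster exact diameter algorithm [1].

The closest work is that of Li and Parter [20], who compute the diameter of a planar network in $\tilde O(D^5)$ rounds. We use their idea of grouping nodes by their distances to a separator and bounding the number of groups by VC-dimension. Their decomposition relies on planarity. We do not improve their bound for the planar diameter. To our knowledge, no $\mathrm{poly}(D,\log n)$ bound for the exact diameter was known in $K_h$-minor-free networks for any $h\ge5$.

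Sequential algorithms for minor-free graphs use VC-dimension in a similar way [11, 17, 18], and bounds like Lemma 2.5 below are known from that work. Our lower-bound graphs use the familiar device of prescribing distances to a few terminals [2, 15].

**Separators.** Maintaining a clique minor made of short paths goes back to Andreae [5], Alon, Seymour and Thomas [4], and Plotkin, Rao and Smith [22]. These procedures can need a number of sequential steps polynomial in $n$. We bound the number of steps by measuring balance on a random sample, an idea used for separators by Feige and Mahdian [12], and by removing a sampled node in each step.

Abraham and Gavoille [3] obtain path separators from the structure theorem. Dou et al. [10] compute related separators distributively, but theirs include whole neighborhoods of paths. Exact aggregation by our method needs a separator with few nodes.

## 2 Model, Definitions and Problems

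**Model.** The network is a connected graph $G=(V,E)$ with $n$ nodes and diameter $D$. Nodes have distinct $O(\log n)$-bit IDs and private random bits. They know $n$, $k$ and the parameter of the graph class. In each synchronous round, one *word* of $O(\log n)$ bits can cross each edge in each direction. We assume $1\le k\le n$. "W.h.p." means with probability at least $1-n^{-c}$, for any chosen constant $c$.

For a subgraph $F$, let $d_F$ denote distance in $F$, and let $N^F_\rho(v)=\{u:d_F(v,u)\le\rho\}$. We omit $F$ when $F=G$. A graph has a *$K_h$ minor* if it contains $h$ disjoint connected node sets that are pairwise joined by an edge.

**Definition 2.1 (Profile).** The *profile* of $v$ on $Y\subseteq V$ is the vector $(\min\{d(v,x),k+1\})_{x\in Y}$.

**Fact 2.2 (Source detection [19]).** Given $m$ sources in a subgraph $F$, in $O(m+\rho)$ rounds every node $v$ of $F$ can learn the sources in $N_\rho^F(v)$, their distances in $F$, and one word attached to each.

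**Fact 2.3 ([7], see also [6]).** In a $K_h$-minor-free graph, the family of all neighborhoods $N_\rho(v)$ has VC-dimension at most $h-1$.

The next two lemmas are standard. The first is the clustering of Miller, Peng and Xu [21].

**Lemma 2.4.** Let $F$ be a subgraph, $\rho\ge1$ an integer and $0<p<1$. There is an $R=O(\rho\log(n/p)/p)$ such that $F$ can be partitioned in $O(R)$ rounds into clusters with the following properties. Each cluster has a rooted spanning tree of depth at most $R$. For each $v$, the set $N^F_\rho(v)$ lies in one cluster with probability at least $1-p$.

*Proof.* Put $\beta=p/(6\rho)$. Each node $u$ draws an integer $\delta_u\ge0$ with $\Pr[\delta_u\ge i]=(1-\beta)^i$. Node $v$ joins the node $u$ that maximizes $\delta_u-d_F(u,v)$, with ties broken by ID. All nodes on a shortest $v$–$u$ path then join $u$, and $d_F(u,v)\le\delta_u$.

Condition on the winner $u$ at $v$ and on all other draws. This only imposes a lower threshold on $\delta_u$. By memorylessness, $\delta_u$ exceeds the threshold by at least $2\rho+1$ with probability $(1-\beta)^{2\rho+1}\ge1-p/2$. In that case all of $N^F_\rho(v)$ joins $u$.

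Finally, cap the draws at $R=\lceil\ln(2n/p)/\beta\rceil$. This changes the outcome with probability at most $p/2$, and $R$ rounds of flooding find the winners. ∎

**Lemma 2.5.** If $G$ is $K_h$-minor-free and $h\ge3$, there are at most $(|Y|(k+1)+1)^{h-1}$ distinct profiles on $Y$.

*Proof.* Attach a pendant path with $k$ new nodes to every $x\in Y$. The graph remains $K_h$-minor-free. Including $x$, the path at $x$ has exactly $\max\{0,k+1-d(v,x)\}$ nodes within distance $k$ of $v$. Hence distinct profiles give distinct intersections of neighborhoods with a set of $|Y|(k+1)$ nodes. Apply Fact 2.3 and the Sauer–Shelah lemma. ∎

### 2.1 Problem Statements

**Definition 2.6 (Shared multi-aggregation).** Let $\oplus$ be a commutative and associative operation on a set of words. Each node $v$ holds a value $\mathrm{val}(v)$. Every node $r$ must output $\bigoplus_{v\in N_\rho(r)}\mathrm{val}(v)$ for $\rho=0,\dots,k$.

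**Definition 2.7.** The *closeness centrality* of $v$ is $CC(v)=(n-1)/\sum_u d(v,u)$. Its *eccentricity* is $ecc(v)=\max_u d(v,u)$.

## 3 Shared Multi-Aggregation

Whether two nodes are joined by a short walk through a set $Y$ depends only on their profiles on $Y$. Values with the same profile can therefore be merged before they are sent. The lower bound exhibits a small cut across which one word must be sent for each of many profiles. The algorithm finds a hierarchy of small sets and sends one value per profile for each of them.

### 3.1 Lower Bound

Let $t=h-2$, let $\ell\ge2$, and let $A,B\subseteq\{1,\dots,\ell\}^t$ be nonempty. The graph $G(A,B)$ has terminals $a_1,\dots,a_t,b_1,\dots,b_t$. It has *main nodes* $u_\alpha$ for $\alpha\in A$ and $w_\beta$ for $\beta\in B$. We add the following internally disjoint paths:

- a *bridge* of length $2\ell$ from $a_i$ to $b_i$, for each $i$;
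- a *leg* of length $2\ell+\alpha_i$ from $u_\alpha$ to $a_i$, for each $\alpha$ and $i$;
- a *leg* of length $3\ell-\beta_i$ from $w_\beta$ to $b_i$, for each $\beta$ and $i$;
- a pendant *tail* of length $4\ell$ at each main node.

**Lemma 3.1.** The graph $G(A,B)$ has $O(\ell^{t+1})$ nodes, treewidth at most $t$ and diameter $\Theta(\ell)$. Every node is within distance $4\ell$ of a main node. Two main nodes on the same side are at distance at most $6\ell$, and
$$d(u_\alpha,w_\beta)=7\ell+\min_i(\alpha_i-\beta_i).\tag{1}$$

*Proof.* Delete the tails and replace each leg and bridge by an edge. The resulting graph has a tree decomposition of width $t$, with bags
$$\{a_1,\dots,a_t,u_\alpha\},\qquad \{a_i,\dots,a_t,b_1,\dots,b_i\},\qquad \{b_1,\dots,b_t,w_\beta\}.$$
Subdividing edges and attaching pendant paths does not increase the treewidth.

The direct route from $u_\alpha$ to $w_\beta$ over bridge $i$ has length $7\ell+\alpha_i-\beta_i<8\ell$. Any other path between them uses at least four legs and a bridge, so it has length at least $10\ell$. This proves (1). The other claims follow from the path lengths, since every leg has length at most $3\ell$. ∎

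Cut one edge of each bridge. Let Alice simulate the side of the $u_\alpha$ and Bob the side of the $w_\beta$. They can simulate $T$ rounds by exchanging $O(T\log n)$ bits.

*Proof of Theorem 1.2.* Take $A=B=\{1,\dots,\ell\}^t$ and $k=7\ell-1$. Bob puts an independent uniform value $x_\beta\in\{0,\dots,n-1\}$ at each $w_\beta$. All other values are zero.

By (1), $w_\beta\notin N_k(u_\alpha)$ if and only if $\beta\le\alpha$ in every coordinate. After the simulation, Bob sends $\sum_\beta x_\beta$. Alice then knows $\sum_{\beta\le\alpha}x_\beta$ for every $\alpha$. From these numbers she recovers every $x_\alpha$, by induction on the coordinate sum.

Alice thus recovers one of $n^{\ell^t}$ equally likely inputs with probability at least $2/3$. This needs at least $\ell^t\log_2n-1$ bits. Hence $T=\Omega(\ell^t)=\Omega(k^{h-2})$. ∎

### 3.2 Algorithm for Separators

A minor-free graph of small radius need not have a small balanced separator. An example is a grid with one extra node adjacent to all others. For our purpose it suffices to make all *neighborhoods* small, even if the rest of the graph stays connected.

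Let $H$ be a connected $K_h$-minor-free subgraph with a rooted spanning tree of depth at most $R$, where $1\le R\le\mathrm{poly}(n)$. Put $s=8h^2R$ and $m=\lceil Cs\log n\rceil$, for a large constant $C$.

**Algorithm 1: SEPARATE**

1. Draw $m$ *probes* from $V(H)$, independently and uniformly. Probes are always counted with multiplicity. Set $F_0=H$.
2. For $i=0,1,\dots$:
   - Let $Z_i$ be the set of nodes $z$ of $F_i$ such that $N^{F_i}_R(z)$ contains more than $m/2$ probes. If $Z_i=\emptyset$, set $\tau=i$ and go to step 3.
   - Let $U_i=\bigcup_{z\in Z_i}N^{F_i}_{3R}(z)$. Call an earlier set $T_j$, $j<i$, *active in iteration $i$* if it has a neighbor in $U_i$.
   - Choose a probe $p_i\in U_i$. Let $T_i$ consist of $p_i$ and, for each active set, a shortest path in $H[U_i]$ from $p_i$ to a chosen neighbor of that set.
   - Set $F_{i+1}=F_i-T_i$.
3. Return the union $X$ of $T_{\tau-1}$ and the sets active in iteration $\tau-1$.

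The root of $H$ belongs to $Z_0$, so $\tau\ge1$. The loop may remove many sets, but fewer than $h$ of them are returned.

**Lemma 3.2.** SEPARATE takes $O(R^2\log^2n)$ rounds and uses only edges of $H$. Its output $X$ has at most $s$ nodes and is a union of at most $h-1$ connected sets. W.h.p., every node $y$ of $H-X$ satisfies $|N_R^{H-X}(y)|\le\frac23|V(H)|$.

*Proof.* **Size:** The graphs $F_i$ shrink, so $Z_{i+1}\subseteq Z_i$ and $U_{i+1}\subseteq U_i$. For $z,z'\in Z_i$, the sets $N_R^{F_i}(z)$ and $N_R^{F_i}(z')$ share a probe. Therefore $H[U_i]$ is connected and has diameter at most $3R+2R+3R=8R$.

Suppose $T_j$ and $T_{j'}$ are active in iteration $i$, with $j<j'$. Then $T_j$ has a neighbor in $U_i\subseteq U_{j'}$, so it was active in iteration $j'$. By construction, $T_{j'}$ contains a neighbor of $T_j$.

The active sets, together with $U_i$, are thus disjoint, connected and pairwise adjacent. Since there is no $K_h$ minor, at most $h-2$ sets are active. It follows that $|T_i|\le1+8(h-2)R$ and $|X|\le(h-1)(1+8(h-2)R)\le s$.

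**Runtime:** The root distributes the probes down the tree according to subtree sizes, in $O(R)$ rounds. Each iteration removes a probe, so $\tau\le m$.

In one iteration, Fact 2.2 identifies $Z_i$ in $O(m+R)$ rounds, and flooding identifies $U_i$ in $3R$ rounds. Removed nodes tell their neighbors the index of their set. There are at most $h-2$ active indices, so $O(R)$ rounds on the spanning tree of $H$ suffice to test for termination, choose $p_i$, and choose one neighbor per active set. A breadth-first search in $H[U_i]$ then gives $T_i$ in $O(R)$ rounds. The total is $O(m^2)$.

**Correctness:** We first show that no set $W=N_R^{H-X}(y)$ contains more than $m/2$ probes. Suppose one does, and pick $z\in Z_{\tau-1}$. Then $W$ shares a probe $q$ with $N_R^{F_{\tau-1}}(z)$.

Consider a walk in $H-X$ that starts at $q$ and has length at most $2R$. As long as it stays in $F_{\tau-1}$, it is within distance $3R$ of $z$ in that graph, so it lies in $U_{\tau-1}$. A first step out of $F_{\tau-1}$ would therefore enter a set that is active in iteration $\tau-1$. All such sets lie in $X$. Hence the walk stays in $F_{\tau-1}$. It also avoids $T_{\tau-1}\subseteq X$, so it stays in $F_\tau$.

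Apply this to the walks that go from $q$ to $y$ and then to any node of $W$, along shortest paths in $H-X$. We obtain $W\subseteq N_R^{F_\tau}(y)$. Thus $y\in Z_\tau$, which is a contradiction.

It remains to pass from probes to nodes. There are at most $(n+1)^{s+1}$ sets of the form $N_R^{H-X'}(y)$ with $|X'|\le s$. This family does not depend on the probes. By Hoeffding's inequality, a member with more than $\frac23|V(H)|$ nodes receives at most $m/2$ probes with probability at most $e^{-m/18}$. For large $C$, a union bound shows that w.h.p. this happens to no member. ∎

### 3.3 Algorithm for Shared Multi-Aggregation

Put $L=\lfloor\log_{3/2}n\rfloor+1$. We use Lemma 2.4 with $\rho=2k$ and $p=1/(4L)$, so that $R=O(k\log^2n)$.

**The hierarchy.** Start with $G_1=G$. At level $j=1,\dots,L$, partition $G_j$ by Lemma 2.4, and regard each cluster as an induced subgraph. Run SEPARATE in every cluster $H$ to obtain a set $X_H$. Let $G_{j+1}$ be the disjoint union of the graphs $H-X_H$. In particular, edges between different clusters are dropped.

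A node $v$ of $G_j$ lies in a chain of clusters $H_1\supseteq\dots\supseteq H_j$. For this chain, write
$$X_i=X_{H_i},\qquad Y_i=X_1\cup\dots\cup X_i,\qquad Y_0=\emptyset.$$
All nodes of $H_j$ have the same chain up to level $j$, and $|Y_j|\le sL$.

Dropping edges can spoil the answer for some roots. The following definitions identify the nodes that are unaffected.

- A node $v$ of $G_j$ is *$j$-safe* if $N_k^{G_i}(v)\subseteq V(H_i)$ for all $i\le j$.
- A node $r$ is *served* if $r\in X_j$ for some $j$, and $N_{2k}^{G_i}(r)\subseteq V(H_i)$ for all $i\le j$.

**Algorithm 2: AGGREGATE**

1. Build the hierarchy.
2. For each level $j$, in all its clusters $H_j$ in parallel:
   - Each $j$-safe node computes its profile on $Y_j$, using Lemma 3.3.
   - The cluster builds a table with one entry per occurring profile. The entry holds the $\oplus$-aggregate of the $j$-safe nodes of $H_j$ that have this profile.
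   - The table is broadcast in $H_j$.
3. Each served node combines table entries, using Lemma 3.4, and outputs the results.

Profiles refer to distances in $G$. The next lemma obtains them from distances inside clusters.

**Lemma 3.3.** Let $v$ be $j$-safe.

(a) Let $i\le j$. A path of length at most $k$ that starts at $v$ and avoids $Y_{i-1}$ lies in each of $H_1,\dots,H_i$.

(b) If $x\in X_{j'}$ with $j'\le j$, then
$$d(v,x)\ \le\ \min_{i\le j'}\ \min_{y\in X_i}\big(d_{H_i}(v,y)+d_{H_i}(y,x)\big),$$
with equality whenever $d(v,x)\le k$.

*Proof.* (a) The path lies in $G_1$. If it lies in $G_{i'}$ with $i'\le i$, then it lies in $H_{i'}$, because $v$ is $j$-safe. If moreover $i'<i$, it avoids $X_{i'}$ and so lies in $G_{i'+1}$. The claim follows by induction.

(b) The inequality holds because each $H_i$ is a subgraph of $G$. Suppose $d(v,x)\le k$, and take a shortest $v$–$x$ path. Let $i\le j'$ be the least index such that the path meets $X_i$, say in $y$. By (a), the path lies in $H_i$. This choice of $i$ and $y$ gives equality. ∎

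Now let $r$ be served, with chain $H_1,\dots,H_J$ and $r\in X_J$. Define
$$\mu_j(v)=\min_{x\in Y_j}\big(d(r,x)+d(x,v)\big),\qquad \mu_0(v)=\infty.$$
For $0\le\rho\le k$ and $1\le j\le J$, let
$$C_j=\{v\in V(H_j): v\text{ is $j$-safe and }\mu_j(v)\le\rho<\mu_{j-1}(v)\}.$$

**Lemma 3.4.** The sets $C_1,\dots,C_J$ partition $N_\rho(r)$. If $C_j$ is nonempty, $r$ can compute its aggregate from the table of $H_j$.

*Proof.* The sets are disjoint because $\mu_j(v)$ is nonincreasing in $j$. They lie in $N_\rho(r)$ by the triangle inequality.

Conversely, let $v\in N_\rho(r)$. Since $r\in Y_J$, we have $\mu_J(v)\le\rho$. Let $j$ be the least index with $\mu_j(v)\le\rho$. A shortest $r$–$v$ path avoids $Y_{j-1}$, since otherwise $\mu_{j-1}(v)\le\rho$. By Lemma 3.3(a), this path lies in $H_i$ for every $i\le j$. So $v\in V(H_j)$, and for every $i\le j$,
$$N_k^{G_i}(v)\subseteq N_{2k}^{G_i}(r)\subseteq V(H_i).$$
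Thus $v$ is $j$-safe and belongs to $C_j$.

Finally, since $\rho\le k$, the condition $\mu_j(v)\le\rho<\mu_{j-1}(v)$ depends only on the profiles of $r$ and $v$ on $Y_j$. Node $r$ is $j$-safe and knows its own profile. It combines the table entries that satisfy the condition. ∎

**Lemma 3.5.** Suppose each separator takes $T_{\rm sep}$ rounds and has at most $s$ nodes, and each set $Y_j$ has at most $P$ profiles. Then the number of rounds taken by AGGREGATE is
$$O\big(L\,(T_{\rm sep}+(P+R+s)\,sL)\big).$$

*Proof.* Clusters of one level are disjoint, so they work in parallel without congestion. We bound the cost of level $j$.

Clustering takes $O(R)$ rounds. Flooding the smallest and largest cluster ID in $G_j$ for $k$ and for $2k$ rounds checks the conditions for being safe and served.

By Fact 2.2, all nodes of $H_j$ learn their distances in $H_j$ to $X_j$, up to distance $k$, in $O(s+k)$ rounds. Each $x\in X_j$ then broadcasts in $H_j$ its ID and the at most $sL$ distances it has learned in this way at levels $1,\dots,j$. This takes $O(R+s^2L)$ rounds. Together with the broadcasts of earlier levels, it supplies all terms of value at most $k$ in Lemma 3.3(b).

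A table entry has $O(sL)$ words. Each node sends entries to its parent in lexicographic order of profile, merges entries with equal profiles by $\oplus$, and ends with a marker. Call the time to send one entry a slot. By induction, a node of height $a$ sends its $b$-th item by slot $a+b$. Collecting and broadcasting the table therefore takes $O(P+R)$ slots. ∎

*Proof of Theorem 1.1.* Run AGGREGATE independently $O(\log n)$ times.

**Correctness:** By Lemma 3.4, the outputs of a served node are always correct. Consider one run. A cluster of level $j+1$ lies in an $R$-neighborhood of $H-X_H$, for some cluster $H$ of level $j$. By Lemma 3.2, w.h.p. these neighborhoods have at most $(2/3)^jn$ nodes, for every $j$. Since $(2/3)^Ln<1$, the graph $G_{L+1}$ is then empty, and every node belongs to a separator.

At each level, given the earlier levels, the $2k$-neighborhood of a fixed node is split with probability at most $1/(4L)$. So each node is served with probability at least $1/2$. W.h.p., every node is served in some run.

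**Runtime:** We have $sL=O(k\log^3n)$ and $T_{\rm sep}=O(k^2\log^6n)$. Lemma 2.5 gives $P=O((k^2\log^3n)^{h-1})$. By Lemma 3.5, one run takes $O(k^{2h-1}\log^{3h+1}n)$ rounds. ∎

### 3.4 Treewidth and Genus Variations

Smaller separators or fewer profiles give a faster algorithm. We use two published results.

**Fact 3.6 (Izumi, Kitamura, Naruse and Schwartzman [14]).** There is a constant $\gamma<1$ with the following property. In a network of fixed treewidth $t$ and diameter $D$, a randomized CONGEST algorithm finds w.h.p., in $\tilde O(D)$ rounds, a set of $O(t^2)$ nodes whose removal leaves at most a $\gamma$-fraction of the nodes in each component.

**Fact 3.7 (Kluk, Pilipczuk, Pilipczuk and Stamoulis [17]).** Let $G$ have fixed Euler genus $g$, let $Z$ be a connected node set, and let $z_0\in Z$. As $v$ ranges over $V$, the vector $(d(v,z)-d(v,z_0))_{z\in Z}$ takes $O(|Z|^{12})$ values.

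*Proof of Theorem 1.3.* **Treewidth:** Replace SEPARATE by $O(\log n)$ independent runs of Fact 3.6 in each cluster. Discard runs that exceed the time or size bound, and take the union of the remaining outputs. Clusters of constant size are removed entirely. W.h.p. every union is a balanced separator.

Use $L=\lfloor\log_{1/\gamma}n\rfloor+1$ levels. Now $s=O(\log n)$ and $T_{\rm sep}=\tilde O(k)$. The network has no $K_{t+2}$ minor, so Lemma 2.5 gives $P=\tilde O(k^{t+1})$. Apply Lemma 3.5.

**Genus:** The network excludes $K_h$ for some $h$ depending only on $g$, so AGGREGATE applies unchanged. By Lemma 3.2, $Y_j$ is a union of $O(L)$ connected sets inside $H_1$. Join each of them to the root $z_0$ of $H_1$ by a path of length at most $R$. This gives a connected set $Z\supseteq Y_j$ with $|Z|=\tilde O(k)$.

The profile of $v$ on $Y_j$ is determined by the vector in Fact 3.7 together with $\min\{d(v,z_0),k+|Z|\}$. Indeed, if $d(v,z_0)\ge k+|Z|$, every entry of the profile is $k+1$. Hence $P=\tilde O(k^{13})$, and Lemma 3.5 gives $\tilde O(k^{14})$ rounds. ∎

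## 4 Applications

In $O(D)$ rounds, the network can compute an integer $k\le n$ with $D\le k\le2D$ from a breadth-first search tree. Apply Theorem 1.1 with addition and with all values equal to 1. After $\tilde O(D^{2h-1})$ rounds, w.h.p. each node $v$ knows $|N_\rho(v)|$ for every $\rho\le k$.

The lower bounds use the graphs of Section 3.1 with $t=h-2\ge2$. The number of nodes now depends on the inputs. Alice and Bob first exchange the sizes of their sides, using $O(\log\ell)$ bits.

### 4.1 Closeness Centrality

*Proof of Theorem 1.4.* **Upper bound:** Each node evaluates
$$\sum_u d(v,u)=\sum_{\rho=0}^k\big(n-|N_\rho(v)|\big).$$

**Lower bound:** Take $A=B=\{1,\dots,\ell\}^t$, and let $I=\{\beta\in\{2,\dots,\ell\}^t:\beta_1=2\}$. Bob holds a uniform bit $x_\beta$ for each $\beta\in I$. If $x_\beta=1$, he attaches an extra leaf to $w_\beta$. This preserves the treewidth bound and all old distances.

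Alice knows the rest of the graph and the number of extra leaves. By (1), the value $CC(u_\alpha)$ therefore tells her
$$f(\alpha)=\sum_{\beta\in I}x_\beta\min_i(\alpha_i-\beta_i).$$
Let $\nabla_i f(\alpha)=f(\alpha)-f(\alpha-e_i)$, where $e_i$ is the $i$-th unit vector. For integer vectors $z$ with all entries at least $-\ell$,
$$\min_i z_i=-\ell+\sum_{j>-\ell}\ \prod_{i=1}^t\mathbf 1[z_i\ge j].$$
Applying $\nabla_1\cdots\nabla_t$ turns each product into $\prod_i\mathbf 1[z_i=j]$. For $z=\alpha-\beta$ with $\alpha,\beta\in I$, we have $z_1=0$. The resulting sum is thus 1 if $\alpha=\beta$ and 0 otherwise.

Hence $\nabla_1\cdots\nabla_tf(\alpha)=x_\alpha$ for every $\alpha\in I$. Alice recovers $(\ell-1)^{t-1}$ bits, which takes $\Omega(\ell^{t-1}/\log\ell)$ rounds. Since $D=\Theta(\ell)$, this is $\Omega(D^{h-3}/\log D)$. ∎

### 4.2 Eccentricities and Diameter

*Proof of Theorem 1.5.* **Upper bound:** The eccentricity of $v$ is the least $\rho$ with $|N_\rho(v)|=n$. The diameter is the largest eccentricity, and is found in $O(D)$ further rounds.

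**Lower bound:** Some set $M\subseteq\{1,\dots,\ell\}^t$ of at least $\ell^{t-1}/t$ vectors has a common coordinate sum. For $\alpha,\beta\in M$, the number $\min_i(\alpha_i-\beta_i)$ is zero if $\alpha=\beta$ and negative otherwise.

Give Alice and Bob nonempty sets $A,B\subseteq M$, and consider $G(A,B)$. If $\alpha\in A\cap B$, then by (1) the ends of the tails at $u_\alpha$ and $w_\alpha$ are at distance $15\ell$. If $A\cap B=\emptyset$, any two main nodes are at distance at most $7\ell-1$. Every node is within distance $4\ell$ of a main node, so the diameter is then at most $15\ell-1$.

The diameter therefore decides whether $A$ and $B$ are disjoint. So do the eccentricities on Alice's side. Randomized protocols for set disjointness need $\Omega(|M|)$ bits [16]. Both problems thus require $\Omega(\ell^{t-1}/\log\ell)=\Omega(D^{h-3}/\log D)$ rounds. ∎
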